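# MONOTONE EMPIRICAL BAYES RULES: CONVEX DUALITY IN EVERY DIMENSION, LIMIT LAWS AND REGRET UP TO DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koenker and Mizera (2014) estimated a univariate Gaussian mixture density by maximum likelihood, subject only to monotonicity of the Bayes rule. They showed that the estimator exists, yields a piecewise constant rule, and solves a dual entropy problem. We strengthen their theorem in two ways. First, we extend it, with uniqueness and a cell-by-cell characterization, to every dimension and every regular exponential family, for data interior to the convex support. Second, we find the asymptotic distribution of the estimated rule at an observation, for Gaussian observations in dimension $d\le 3$. Here the prior must have more than four moments and not be concentrated on a hyperplane. Under the same conditions the regret is asymptotic to $n^{-2/(d+4)}$ times an explicit integral and a positive constant depending only on $d$. The Hellinger risk and the expected log likelihood ratio are determined to the same precision.

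## 1. Introduction

Koenker and Mizera (2014) proposed two convex programs for the compound decision problem. One computes the Kiefer-Wolfowitz estimator of the prior, which is now well understood: see Polyanskiy and Wu (2020) and Han, Shen, and Wu (2026) on its support, and Jiang and Zhang (2009) and Chen and Wu (2026) on its regret. Our objective is a comparable theory for the other, the shape constrained estimator of their Theorem 1.

Suppose that $Y_i\sim\mathcal N(\mu_i,I_d)$, $i=1,\dots,n$, independently, with the $\mu_i$ drawn from a distribution $F$ on $\mathbb R^d$. Let $\varphi$ be the standard Gaussian density and $\Phi$ the corresponding measure. The mixture density $g=\varphi*F$ has the form $\varphi e^{K_0}$, where

$$\nabla K_0(y)=\mathbb E(\mu\mid Y=y)=\delta(y),\qquad \nabla^2K_0(y)=\operatorname{Cov}(\mu\mid Y=y)=A(y).\tag{1}$$

The first identity is Tweedie's formula for the Bayes rule, and the second shows that $K_0$ is convex. The shape constrained estimator $\hat g=\varphi e^{\hat K}$ maximizes the likelihood over convex $K$, and the estimated rule is $\hat\delta=\nabla\hat K$.

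For $d=1$, Koenker and Mizera prove that $\hat K$ exists, is piecewise linear, and has a dual characterization. Dümbgen, Mösching, and Strähl (2019, Lemma 2.6) add that it is unique and has at most $n-1$ knots, none at an observation. They also allow other continuous reference distributions on the line. Section 2 extends these conclusions to $\mathbb R^d$.

Our main result, in Section 4, describes what this piecewise linear function converges to. On the line, limit theory under convexity constraints goes back to Groeneboom, Jongbloed, and Wellner (2001) and, for log-concave densities, Balabdaoui, Rufibach, and Wellner (2009). Their arguments use twice integrated processes and the ordering of knots. In several dimensions, rates of convergence are available for related estimators: see Kim and Samworth (2016), Han and Wellner (2016), Kur, Gao, Guntuboyina, and Sen (2020), and the recent preprints arXiv:2612.35456 and arXiv:2612.45956. We know of no limit distribution for such an estimator at a strictly convex truth in dimension two or three. We obtain one, at a randomly located point, together with exact asymptotics for the risk.

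## 2. Shape Constrained Density Estimation in $\mathbb R^d$

Write $\rho f=\int f\,d\rho$. Let $P_n$ be the empirical distribution and $\mathcal K$ the cone of finite convex functions on $\mathbb R^d$. Replacing $\Phi$ by a general reference measure $\nu$, we consider

$$\min_K\Big\{-P_nK+\int e^K d\nu\ \Big|\ K\in\mathcal K\Big\}.\tag{2}$$

Giving each observation its own affine function leads to a convex problem in $n(d+1)$ unconstrained variables,

$$\min_{\ell_1,\dots,\ell_n}\Big\{-\frac1n\sum_{i=1}^n\ell_i(Y_i)+\int\max_i e^{\ell_i}\,d\nu\ \Big|\ \ell_i\text{ affine}\Big\}.\tag{3}$$

For finite measures with finite first moments, the convex order $\pi\preceq\rho$ means that $\pi f\le\rho f$ for all $f\in\mathcal K$. It forces equal masses and equal means. The *cells* of a maximum of finitely many distinct affine functions are the closed polyhedra on which the individual functions attain the maximum.

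**Theorem 1.** *Let $\nu$ be a $\sigma$-finite Borel measure on $\mathbb R^d$ for which $\Theta=\{b:\int e^{b\cdot y}d\nu(y)<\infty\}$ is nonempty and open. Let $Y_1,\dots,Y_n$ be any points interior to the convex hull of its support.*

*(i) Problem (3) has a solution. For any solution, $\hat K=\max_i\ell_i$ solves (2), and $\hat K(Y_i)=\ell_i(Y_i)$. All solutions of (2) agree on the support of $\nu$.*

*(ii) The measure $\hat\rho=e^{\hat K}\nu$ is a probability measure and is the unique solution of*

$$\min_\rho\Big\{\int\log\frac{d\rho}{d\nu}\,d\rho\ \Big|\ \rho\ll\nu,\ P_n\preceq\rho\Big\}.\tag{4}$$

*(iii) Suppose also that $\nu$ vanishes on hyperplanes. Then every observation is interior to a cell of $\hat K$, every cell contains an observation, and*

$$P_n|_{\mathcal C}\preceq (e^{\hat K}\nu)|_{\mathcal C}\quad\text{for every cell }\mathcal C.\tag{5}$$

*Conversely, any maximum of finitely many affine functions with these properties solves (2).*

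**Remark 1.** For $\nu=\Phi$ the hypotheses hold for every sample, and (4) is the dual of Koenker and Mizera, with their polar cone constraint read as convex order. The estimate has the form $\hat g(y)=\max_jw_j\varphi(y-b_j)$, with $w_j\le1$, and $\hat\delta=b_j$ on the $j$th cell. By (5), each cell has exactly the mass and mean of the observations in it. The estimate is always unique, which is not true of the multivariate Kiefer-Wolfowitz estimator (Soloff, Guntuboyina, and Sen, 2025).

**Remark 2.** For $\nu=\Phi$, the residuals of every sample are sub-Gaussian:

$$\frac1n\sum_{i=1}^n\exp\{t\cdot(\hat\delta(Y_i)-Y_i)\}\le e^{|t|^2/2},\qquad t\in\mathbb R^d.\tag{6}$$

Indeed, convexity gives $\hat g(y+t)\ge\hat g(y)\exp\{t\cdot(\hat\delta(y)-y)-|t|^2/2\}$ almost everywhere. Integrate in $y$ and apply (5) to the convex functions $\exp\{t\cdot(b_j-y)\}$. The same integration gives $\int e^{t\cdot(\delta(y)-y)}g(y)dy\le e^{|t|^2/2}$.

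**Remark 3.** Koenker and Mizera ask how to accommodate unequal variances. Theorem 1 gives one answer when the precisions $\tau_i$ of scalar observations are drawn, independently of the $\mu_i$, from a known density with compact support in $(0,\infty)$. Given $\mu$, the pair $(s,\tau)=(\tau Y,\tau)$ has density $\exp(\mu s-\mu^2\tau/2)$ with respect to its law $\nu$ at $\mu=0$. The log mixture density is therefore jointly convex in $(s,\tau)$, and its derivative in $s$ is the Bayes rule. Theorem 1 applies with $d=2$. The results below concern only $\nu=\Phi$.

## 3. Risk Bounds

We measure performance by

$$H_n^2=\int(\sqrt{\hat g}-\sqrt g)^2dy,\qquad \Lambda_n=P_n\log(\hat g/g),\qquad \Delta_n=P_n|\hat\delta-\delta|^2 .$$

When the $\mu_i$ are iid, $\mathbb E\Delta_n$ is the regret: the average squared error risk of the $\hat\delta(Y_i)$ minus the Bayes risk. In the next theorem the $\mu_i$ need only be independent, with $F$ the average of their distributions. Fixed $\mu_i$ are thus included.

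**Theorem 2.** *Let $1\le k\le d\le3$. Suppose that $F$ is carried by an affine subspace of dimension $k$, and that $\int|\mu|^pdF\le M$ for some $p>4d/k$. Then, for all $n$,*

$$\mathbb EH_n^2+\mathbb E\Lambda_n\le Cn^{-4/(k+4)},\qquad \mathbb E\Delta_n\le Cn^{-2/(k+4)},$$

*where $C$ depends only on $d,k,p$ and $M$.*

**Remark 4.** One may always take $k=d$, and the estimator adapts to a smaller $k$ without knowing the subspace. The absence of logarithmic factors is what provides the compactness needed for a limit theorem.

## 4. Limit Distribution and Exact Regret

The limit is built from a least squares problem in white noise. Let $q(x)=|x|^2/2$ and $Q_R=[0,R]^d$. Let $W$ be Gaussian white noise on $\mathbb R^d$, so that $W(f)\sim\mathcal N(0,\int f^2)$. Put

$$\mathcal U_R=\{f: q+f\in\mathcal K,\ f=0\text{ off }Q_R\},\qquad J(f)=W(f)-\tfrac12\int f^2 .$$

The set $\mathcal U_R$ is convex and compact in the uniform norm. For $d\le3$, $W$ has a linear version that is continuous on it, as explained in the Appendix. Hence $J$ has a unique maximizer $U_R$ in $\mathcal U_R$.

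If $F$ is not concentrated on a hyperplane, the posterior covariance $A(y)$ is smooth and positive definite. The local scales are then

$$h=n^{-1/(d+4)},\qquad a(y)=\Big(\frac{\det A(y)}{g(y)^2}\Big)^{1/(d+4)},\qquad T_y=a(y)^{1/2}A(y)^{-1/2}.\tag{7}$$

Convergence in distribution, $\Rightarrow$, of random functions refers to locally uniform convergence.

**Theorem 3.** *Let $d\le3$.*

*(i) Let $\xi_R$ be uniform on $Q_R$ and independent of $W$. As $R\to\infty$, $U_R(\xi_R+\cdot)\Rightarrow U$, a stationary random function that is almost surely differentiable at $0$. The constants $\kappa_d=\mathbb EU(0)^2$ and $\gamma_d=d^{-1}\mathbb E|\nabla U(0)|^2$ are finite and positive.*

*Suppose now that the $\mu_i$ are iid from a distribution $F$ that is not concentrated on a hyperplane and has a finite moment of some order $p>4$.*

*(ii) Let $Y$ have density $g$ and be independent of the sample and of $U$. Then*

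$$\Big(Y,\ \frac{(\hat K-K_0)(Y+hT_Y\,\cdot\,)}{h^2a(Y)}\Big)\Rightarrow(Y,U).$$

*At the observations themselves,*

$$\Big(Y_1,\ \frac{(\hat K-K_0)(Y_1)}{h^2},\ \frac{(\hat\delta-\delta)(Y_1)}{h}\Big)\Rightarrow\Big(Y,\ a(Y)U(0),\ a(Y)^{1/2}A(Y)^{1/2}\nabla U(0)\Big).$$

*(iii) The regret satisfies*

$$n^{2/(d+4)}\,\mathbb E\Delta_n\to\gamma_d\int \operatorname{tr}A\,(\det A)^{1/(d+4)}\,g^{(d+2)/(d+4)}\,dy.\tag{8}$$

*With $\mathcal I=\int(\det A)^{2/(d+4)}g^{d/(d+4)}dy$,*

$$n^{4/(d+4)}\,\mathbb EH_n^2\to\frac{\kappa_d}4\,\mathcal I,\qquad n^{4/(d+4)}\,\mathbb E\Lambda_n\to\frac{4+d}{4-d}\cdot\frac{\kappa_d}2\,\mathcal I.\tag{9}$$

*Both integrals are finite and positive.*

**Remark 5.** On the line, the total regret $n\mathbb E\Delta_n$ is asymptotic to

$$\gamma_1\,n^{3/5}\int\operatorname{Var}(\mu\mid Y=y)^{6/5}g(y)^{3/5}dy$$

for every prior with more than four moments other than a point mass. For compactly supported priors, the total regret of the Kiefer-Wolfowitz rule is at most polylogarithmic (Jiang and Zhang, 2009). This agrees with the ranking of the two rules in the simulations of Koenker and Mizera. The integral is small when $F$ has a few well separated atoms, and that is where their reported differences are smallest.

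**Remark 6.** The proof does not locate the cells. It bounds the likelihood from above by a limiting functional, and from below by pasting together nearly optimal local perturbations. Strict concavity of $J$ then identifies the limit. The comparison with problems on large cubes is borrowed from stochastic homogenization (Dal Maso and Modica, 1986). A similar use of random shifts to obtain a stationary optimizer appears in Huesmann and Sturm (2013). The restriction $d\le3$ enters twice: it makes white noise continuous on convex functions, and it allows a stationary perturbation of $q$ to be cut off without losing convexity.

## 5. Conclusion

The shape constrained estimator has a finite description and a convex order dual in every dimension. For $d\le3$, and priors with more than four moments that are not concentrated on a hyperplane, its errors are described by one stationary random function per dimension. The prior enters only through the mixture density and the posterior covariance.

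Several questions remain. Our limit law holds at an observation or at an independent random point, and we have not proved it at each prescribed point. We have no closed form for $\kappa_d$ or $\gamma_d$. Theorems 2 and 3 make no claim for $d\ge4$.

## Appendix A

*Proof.* [Theorem 1] Write $\ell_i(y)=c_i+b_i\cdot(y-Y_i)$. Each $Y_i$ is interior to the convex hull of finitely many support points, and small balls about these have positive measure. So for some $\epsilon>0$,

$$\int e^{b\cdot(y-Y_i)}d\nu\ge\epsilon e^{\epsilon|b|}\quad\text{for all }b\text{ and }i.$$

A maximum is at least an average, so the objective in (3) is at least

$$\frac1n\sum_i\big(\epsilon e^{t_i}-t_i+\epsilon|b_i|\big),\qquad t_i=c_i+\epsilon|b_i|.$$

It therefore has bounded sublevel sets. It is lower semicontinuous by Fatou's lemma, and finite somewhere because $\Theta\neq\emptyset$. Hence a minimizer exists.

Given $K\in\mathcal K$, supporting affine functions at the $Y_i$ give a value in (3) no larger than the value of $K$ in (2). Conversely, the value of $\max_i\ell_i$ in (2) is no larger than that of $(\ell_i)$ in (3). When finite, it is strictly smaller unless each $\ell_i$ attains the maximum at $Y_i$. Strict convexity of the exponential gives uniqueness $\nu$-almost everywhere, and continuity extends it to the support. This proves (i).

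Let $\mathcal C_i=\{\ell_i=\hat K\}$. Each $b_i$ lies in the open set $\Theta$, so one-sided derivatives of (3) may be taken under the integral. Optimality gives, for all affine $f_1,\dots,f_n$,

$$\int\max_{i:\,y\in \mathcal C_i}f_i(y)\,d\hat\rho(y)\ge\frac1n\sum_if_i(Y_i).\tag{10}$$

Consider the measurable weights $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ and $\lambda_i=0$ off $\mathcal C_i$. They form a convex, weak-star compact subset of $L^\infty(\hat\rho)^n$. The vectors $\big(\int(1,y)\lambda_i\,d\hat\rho\big)_{i\le n}$ therefore form a compact convex set, whose support function is the left side of (10). By separation, this set contains $\big(n^{-1}(1,Y_i)\big)_{i\le n}$.

Thus $\hat\rho=n^{-1}\sum_i\rho_i$, where $\rho_i=n\lambda_i\hat\rho$ is a probability measure on $\mathcal C_i$ with mean $Y_i$. This is a martingale kernel in the sense of Strassen (1965). It follows that $P_n\preceq\hat\rho$ and $P_n\hat K=\hat\rho\hat K$. For any $\rho$ feasible in (4),

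$$\int\log\frac{d\rho}{d\nu}d\rho=\int\log\frac{d\rho}{d\hat\rho}d\rho+\rho\hat K\ \ge\ P_n\hat K=\int\log\frac{d\hat\rho}{d\nu}d\hat\rho,$$

with equality only for $\rho=\hat\rho$. This proves (ii).

Now let $\nu$ vanish on hyperplanes. If $Y_i$ were a boundary point of $\mathcal C_i$, a supporting hyperplane would carry $\rho_i$, which is impossible. Distinct cells meet within hyperplanes, and no interior point of one belongs to another. So $\hat\rho|_{\mathcal C}=n^{-1}\sum_{Y_i\in \mathcal C}\rho_i$, and (5) is Jensen's inequality.

For the converse, let $K$ have the stated properties and put $\rho=e^K\nu$. Summing over cells gives $P_n\preceq\rho$ and $P_nK=\rho K$. For any $K'\in\mathcal K$, the inequality $e^{K'}\ge e^K(1+K'-K)$ then gives $\int e^{K'}d\nu-P_nK'\ge1-P_nK$, which is the value of $K$. ∎

From now on $d\le3$, $P$ is the distribution with density $g$, and $C$ is a constant that may change from line to line.

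Identify a parallelepiped $B$ affinely with the unit cube, and let $3B$ be its concentric threefold dilate. Let $\mathcal V(B)$ be the set of differences of two convex functions on $B$, each bounded by one and 1-Lipschitz in these coordinates. Define

$$\|f\|_B=\inf\{t>0:f\in t\mathcal V(B)\},\qquad p_B=P(B),\qquad Z_B=\sup_{f\in\mathcal V(B)}|(P_n-P)(f1_B)|.$$

Let $|\psi|_B$ be the $C^2$ norm in the same coordinates, and let $\operatorname{av}_B$ denote a Lebesgue average.

**Lemma 1.** *(a) If $f$ is convex on $3B$, then $\|f\|_B\le C\operatorname{av}_{3B}|f|$.*

*(b) $\|\psi f\|_B\le C|\psi|_B\|f\|_B$.*

*(c) $\mathbb EZ_B^2\le Cp_B/n$, and $\mathbb EZ_B^4\le C(p_B/n)^2$ if $np_B\ge1$. Moreover,*

$$\mathbb E\sup\big\{|(P_n-P)((f-f')1_B)|: f,f'\in\mathcal V(B),\ \|f-f'\|_\infty\le\eta\big\}\le C\eta^{1-d/4}(p_B/n)^{1/2}.$$

*Proof.* Let $m=\operatorname{av}_{3B}|f|$ and $x\in2B$. Jensen's inequality on the translate of $B$ centered at $x$ gives $f(x)\le3^dm$. Averaging $f(x)\ge2f((x+z)/2)-f(z)$ over $z\in3B$ gives $f(x)\ge-(2^{d+1}+1)m$. A convex function bounded by $Cm$ on $2B$ is $Cm$-Lipschitz on $B$, which proves (a).

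For (b), by adding a constant we may assume $\psi\ge0$. If $f$ is convex, 1-Lipschitz and bounded by one, the product rule shows that $\psi f+C|\psi|_Bq$ is convex. Its supremum norm and Lipschitz constant are at most $C|\psi|_B$.

For (c), Bronshtein (1976) proved that the uniformly bounded, uniformly Lipschitz convex functions on a cube have uniform-norm $\eta$-entropy at most $C\eta^{-d/2}$. The same bound holds for $\mathcal V(B)$, and its square root is integrable at zero because $d\le3$. Symmetrize and condition on the sample, of which $N$ points lie in $B$. The resulting Rademacher sum has sub-Gaussian increments for the metric $\sqrt N\|\cdot\|_\infty$. By chaining (van der Vaart and Wellner, 1996, Sections 2.2 and 2.3), its supremum has $L^4$ norm at most $C\sqrt N$, and its expected modulus of continuity is at most $C\sqrt N\eta^{1-d/4}$. Finally, $\mathbb EN=np_B$ and $\mathbb EN^2\le np_B+(np_B)^2$. ∎

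The same entropy bound gives a version of $f\mapsto W(f1_B)$ that is continuous on $\mathcal V(B)$, simultaneously for all cubes $B$ with integer vertices. Its supremum on $\mathcal V(B)$ has all moments. Linearity, and additivity over subcubes, hold on countable dense sets and hence everywhere. We use this version, so that $W(f)$ is defined for random $f$ as well.

*Proof.* [Theorem 2] Put

$$\beta=\frac4{k+4},\qquad L=\log\frac eg,\qquad u=\hat K-K_0,\qquad v=\log\frac{\hat g+g}{2g}.$$

Averaging the estimate with the truth is a standard device (van de Geer, 2000). Here it also preserves the constraint: $K_0+v$ is convex, because sums of log-convex functions are log-convex. Since $g,\hat g\le1$, we have $-\log2\le v\le L$ and $L\ge1$.

From $Pe^v=1$ and $u=2v-2\log\cosh(u/2)$ we obtain

$$0\le\Lambda_n=2(P_n-P)v-2P(e^v-1-v)-2P_n\log\cosh(u/2).\tag{11}$$

We also have the elementary inequalities

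$$v^2\le4(e^v-1-v),\qquad (e^{u/2}-1)^2\le16(e^{v/2}-1)^2\le16(e^v-1-v).\tag{12}$$

Together these yield

$$\Lambda_n+H_n^2+Pv^2\le C(P_n-P)v.\tag{13}$$

*A partition adapted to $g$.* After a rotation, $K_0$ is a function of the first $k$ coordinates plus an affine function. As in Jiang and Zhang (2009), Jensen's inequality gives

$$\mathbb E(|\mu-y|^2\mid Y=y)\le2\log\mathbb E(e^{|\mu-y|^2/2}\mid Y=y)=2\log\frac{\varphi(0)}{g(y)}.$$

Hence $|\nabla\log g|^2\le2L$, $A\le2LI_d$, and $\sqrt L$ is 1-Lipschitz.

For each cube $Q$ of the unit lattice put $L_Q=\sup_{3Q}L$, so that $L_Q\le C\inf_{3Q}L$. Cut each edge of $Q$ into $\lceil\sqrt{L_Q}\rceil$ equal parts. Call the resulting cubes *blocks*, and set $L_D=L_Q$ for a block $D\subset Q$. On $3D$ the density $g$ varies by a bounded factor, and $p_D$ is comparable to $gL^{-d/2}$. Since $p>4d/k$, we can choose $\alpha$ with $d/(p+d)<\alpha<1-\beta$. Then

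$$\sum_DL_D\,p_D^{1-\beta}\le C\int g^{1-\beta}L^3\le C\int g^\alpha\le C.\tag{14}$$

The last step is Hölder's inequality with weight $(1+|y|)^p$.

Let $O$ be the union of the blocks with $np_D<1$. Then

$$P(L1_O)\le n^{-\beta}\sum_{D\subset O}L_Dp_D^{1-\beta}.\tag{15}$$

In each remaining block, cut the first $k$ edges into $j_D=\lceil(np_D)^{\beta/4}\rceil$ equal parts. This gives at most $C(np_D)^{1-\beta}$ *boxes* $B$ in $D$. Their dilates have bounded overlap, because $3B\subset3D\subset3Q$ and each of the three subdivisions is a regular grid.

For $B\subset D$ set $s_B^2=j_D^{-4}+\operatorname{av}_{3B}v^2$. On $3B$, the function $K_0$ is within $Cj_D^{-2}$ of an affine function $\ell$. Lemma 1(a), applied to $K_0+v-\ell$ and to $K_0-\ell$, gives

$$\|v\|_B\le Cs_B.\tag{16}$$

Bounded overlap, Lemma 1(c) and (14) give

$$\sum_Bp_Bs_B^2\le Cn^{-\beta}+CPv^2,\qquad \mathbb E\sum_B\frac{Z_B^2}{p_B}\le Cn^{-\beta}.\tag{17}$$

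*The density.* By (16) and the Cauchy-Schwarz inequality,

$$(P_n-P)v\le C\Big(\sum_Bp_Bs_B^2\Big)^{1/2}\Big(\sum_B\frac{Z_B^2}{p_B}\Big)^{1/2}+(P_n+P)(L1_O).$$

Insert this in (13), absorb the finite term $Pv^2$ on the left, and take expectations. We get

$$\mathbb E\Big(\Lambda_n+H_n^2+Pv^2+\sum_Bp_Bs_B^2\Big)\le Cn^{-\beta}.\tag{18}$$

*The rule.* By (16), there is a constant $c>0$ such that $s_B\le c$ implies $|v|\le1/4$ on $B$. Call such boxes *good*, and let $O'$ be the complement of their union. Since $P_n(B)\le p_B+Z_B$, every other box satisfies $P_n(B)\le C(p_Bs_B^2+s_BZ_B)$. Thus $\mathbb EP_n(O')\le Cn^{-\beta}$. Remark 2 gives $\mathbb EP_n|\nabla u|^8\le C$, so Hölder's inequality yields

$$\mathbb EP_n(|\nabla u|^21_{O'})\le Cn^{-3\beta/4}.\tag{19}$$

By Theorem 1, $u$ is differentiable at each observation. On a good box $\hat g/(\hat g+g)\ge1/3$, so $|\nabla u|\le3|\nabla v|$. The shortest side of $B$ is comparable to $j_D^{-1}L_D^{-1/2}$, and $L_Dp_D^{\beta/2}$ is bounded because $g=e^{1-L}$. Therefore, on good boxes,

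$$|\nabla u|^2\le Cj_D^2L_Ds_B^2\le Cn^{\beta/2}s_B^2,\qquad P_n(B)s_B^2\le p_Bs_B^2+Cs_BZ_B.\tag{20}$$

Summing, and using (17)–(19), gives $\mathbb E\Delta_n\le Cn^{-\beta/2}$. ∎

*Proof.* [Theorem 3] Fix $F$ as in the theorem. We keep the preceding notation with $k=d$, so that $n^{-\beta}=h^4$. The scales (7) satisfy

$$T_yA(y)T_y=a(y)I_d,\qquad g(y)a(y)^2\det T_y=1 .$$

Also $\mathcal I=\mathbb Ea(Y)^2$, which is finite by (14) and the bound $A\le2LI_d$.

*Step 1: Subsequential limits.* Define the local fit and the local noise by

$$V_{n,y}(x)=\frac{2v(y+hT_yx)}{h^2a(y)},\qquad W_{n,y}(f)=nh^2a(y)\,(P_n-P)\Big[f\Big(\frac{T_y^{-1}(\cdot-y)}h\Big)\Big].$$

Write $V_n,W_n$ when $y=Y$. The covariances of $W_{n,y}$ converge to those of $W$, and its summands are uniformly small. By the central limit theorem and Lemma 1(c), $W_{n,y}\Rightarrow W$ as a continuous process on $\mathcal V(B)$, jointly over all integer cubes $B$. The suprema of these processes have bounded fourth moments. Both statements hold uniformly for $y$ in compact sets.

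Fix a compact set $S$ and a cube $B$. For large $n$ and $y\in S$, the function $V_{n,y}+3q$ is convex on $3B$. By Fubini's theorem and (18),

$$\mathbb E\Big[1_S(Y)\int_{3B}V_n^2\Big]\le C_{S,B}\,h^{-4}\,\mathbb EPv^2\le C_{S,B}.$$

So $\mathbb E[1_S(Y)\|V_n\|_B^2]$ is bounded, by Lemma 1(a), and $V_n$ is tight.

Every subsequence thus has a further subsequence along which $(Y,V_n,W_n)\Rightarrow(Y,V,W)$, with $W$ a white noise independent of $Y$. We work along one such subsequence. Since $u=2v+O(v^2)$ near zero, the functions $u(Y+hT_Y\,\cdot)/(h^2a(Y))$ have the same limit $V$. Convexity of $K_0+u$ then shows that $q+V$ is convex.

For fixed $x_0$, put $Y'=Y+hT_Yx_0$. The law of $Y'$ tends to $P$ in total variation, because $y\mapsto y+hT_yx_0$ tends to the identity in $C^1$ on compact sets. Moreover,

$$V_{n,Y'}(x)=\frac{a(Y)}{a(Y')}\,V_n(x_0+T_Y^{-1}T_{Y'}x).$$

Hence $(Y,V(x_0+\cdot))$ has the law of $(Y,V)$, so $V$ is stationary given $Y$. Convex functions are differentiable almost everywhere, so $V$ is almost surely differentiable at $0$. By (18) and Fatou's lemma, $\mathbb E[a(Y)^2V(0)^2]<\infty$.

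*Step 2: Evaluation at an observation.* Let $\theta$ and $\psi$ be smooth and compactly supported, with $0\le\theta\le1$, $\psi\ge0$ and $\int\psi=1$. Set

$$\omega_n(z)=\int\theta(y)\,\psi\Big(\frac{T_y^{-1}(z-y)}h\Big)\frac{dy}{h^d\det T_y}.$$

The substitution $y=z-hx$ shows that $\omega_n\to\theta$ in $C^2$, with supports in a fixed compact set.

Let $N_n$ be the image of $P_n$ under $z\mapsto T_Y^{-1}(z-Y)/h$, divided by $g(Y)h^d\det T_Y$. Since $nh^d\to\infty$, it converges vaguely in probability to Lebesgue measure. Put

$$\zeta_n(z)=\Big(z,\ \frac{u(z)}{h^2a(z)},\ \frac{T_z\nabla u(z)}{h\,a(z)}\Big).$$

For bounded continuous $\Psi$, exchangeability and Fubini's theorem give

$$\begin{aligned}\mathbb E[\theta(Y_1)\Psi(\zeta_n(Y_1))]&=\mathbb EP_n[\omega_n\Psi(\zeta_n)]+o(1)\\&=\mathbb E\Big[\theta(Y)\int\psi(x)\Psi(\zeta_n(Y+hT_Yx))\,dN_n(x)\Big]+o(1).\end{aligned}$$

We use the following fact (Rockafellar, 1970, Theorem 24.5). If finite convex functions $f_n$ converge to $f$ on an open convex set, $x_n\to x$ in that set, and $f$ is differentiable at $x$, then all subgradients of $f_n$ at $x_n$ tend to $\nabla f(x)$.

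In an almost sure representation, the extended continuous mapping theorem therefore shows that the inner integral tends to $\int\psi(x)\Psi(Y,V(x),\nabla V(x))dx$. The expectations converge too, because $\theta(Y)N_n\psi$ is bounded in $L^2$. Using stationarity and letting $\theta\uparrow1$, we conclude that

$$\zeta_n(Y_1)\Rightarrow(Y,V(0),\nabla V(0)).\tag{21}$$

*Step 3: An upper bound for the likelihood.* The definitions give the exact identity

$$2h^{-4}\,\mathbb E(P_n-P)(\omega_nv)=\mathbb E[\theta(Y)a(Y)^2W_n(\psi V_n)].$$

By Step 1 and Lemma 1(b), the integrand on the right converges in distribution and is bounded in $L^{4/3}$. The right side thus tends to $\mathbb E[\theta(Y)a(Y)^2W(\psi V)]$.

Only finitely many blocks meet the supports of the $\omega_n$, and their boxes shrink to points. Hence $|1-\omega_n|_B\le\sup_B|1-\theta|+o(1)$, uniformly over boxes. The sum in (15) tends to zero by (14). Lemma 1(b) and (c), together with (16), (18) and Cauchy-Schwarz, now give

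$$\limsup_n h^{-4}\,\mathbb E\big|(P_n-P)((1-\omega_n)v)\big|\le C\Big(\sum_{D\not\subset\{\theta=1\}}p_D^{1-\beta}\Big)^{1/2}.$$

The right side tends to zero as $\{\theta=1\}$ exhausts $\mathbb R^d$.

Let $\mathbb P'$ and $\mathbb E'$ denote probability and expectation after reweighting by $a(Y)^2/\mathcal I$. Under $\mathbb P'$, $W$ is still a white noise independent of $Y$, and $V$ is still stationary. Put $\kappa=\mathbb E'V(0)^2<\infty$. By Lemma 1(a) and stationarity,

$$\mathbb E'\|V\|_B^2\le C\quad\text{for all unit cubes }B.\tag{22}$$

In particular $W(\psi V)$ is $\mathbb P'$-integrable. Letting $\theta\uparrow1$, we obtain

$$2h^{-4}\,\mathbb E(P_n-P)v\to\mathcal IX,\qquad X=\mathbb E'W(\psi V).\tag{23}$$

The left side does not involve $\psi$, so $X$ is the same for every admissible $\psi$.

By Step 1 and (21), both nonnegative variables

$$2h^{-4}(e^v-1-v)(Y)\qquad\text{and}\qquad 2h^{-4}\log\cosh(u(Y_1)/2)\tag{24}$$

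converge in distribution to $a(Y)^2V(0)^2/4$. Fatou's lemma in (11) yields

$$\limsup_n h^{-4}\,\mathbb E\Lambda_n\le\mathcal I\,(X-\kappa/2).\tag{25}$$

*Step 4: A lower bound for the likelihood.* Let $m_R=R^{-d}\,\mathbb EJ(U_R)$. This is positive, because $\mathcal U_R$ contains all small multiples, of either sign, of a smooth bump. We claim that for every $R$,

$$\liminf_n h^{-4}\,\mathbb E\Lambda_n\ge\mathcal I\,m_R.\tag{26}$$

Fix a cube $S$, a number $0<\eta<1$, and a finite set $\mathcal F\subset(1-\eta)\mathcal U_R$. Cut $S$ into cubes of side about $h^{1/2}$, on each of which $T_y$ is asymptotically constant. Using a lattice in each, we can place disjoint closed parallelepipeds $y_j+hT_{y_j}Q_R$ in $S$ that fill all but $o(1)$ of its volume. Their number is

$$(1+o(1))\,(hR)^{-d}\int_Sga^2\,dy.$$

Let $f_j$ maximize $W_{n,y_j}(f)-\frac12\int f^2$ over $\mathcal F$, and put

$$w(z)=\sum_jh^2a(y_j)\,f_j\big(T_{y_j}^{-1}(z-y_j)/h\big).$$

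For large $n$ we have $A\ge(1-\eta)A(y_j)$ near the $j$th parallelepiped, for every $j$. So $K_0+w$ is locally convex, and hence convex. Comparing it with $\hat K$ in (2) gives

$$n\Lambda_n\ge n(P_n-P)w-nP(e^w-1-w)=\sum_j\Big(W_{n,y_j}(f_j)-\tfrac12\int f_j^2+o(1)\Big),$$

where the errors are bounded by a deterministic null sequence. By the finite-dimensional central limit theorem and the bounded variances, the expectation of each summand tends to $\mathbb E\max_{\mathcal F}J$, uniformly in $j$. Now let $\mathcal F$ become dense, $\eta\downarrow0$ and $S\uparrow\mathbb R^d$. This proves (26).

Together, (25) and (26) show that

$$m_R\le X-\kappa/2\quad\text{for all }R.\tag{27}$$

*Step 5: The two bounds meet.* Let $G_R$ be the event that $|V|\le R^{7/4}$ on $3Q_R$. By (22) and a union bound,

$$\mathbb P'(G_R^c)\le CR^{d-7/2}\to0 .$$

At any point of differentiability, convexity of $q+V$ gives $V(x+te)\ge V(x)+te\cdot\nabla V(x)-t^2/2$ for unit vectors $e$. Taking $t=R^{7/8}$ shows that, on $G_R$, $|\nabla V|\le3R^{7/8}$ almost everywhere in $Q_R$.

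Let $\chi_0$ be smooth with compact support in $(0,1)^d$ and $0\le\chi_0<1$. Put $\chi=\chi_0(\cdot/R)$. On $G_R$, the product rule gives, in the sense of distributions,

$$\nabla^2(\chi V)\ge-\big(\max\chi_0+C_{\chi_0}R^{-1/8}\big)I_d .$$

So $V^R=1_{G_R}\chi V$ belongs to $\mathcal U_R$ for large $R$.

Cover $Q_R$ by unit cubes. Lemma 1(b), (22) and Hölder's inequality give

$$R^{-d}\,\mathbb E'\big[|W(\chi V)|1_{G_R^c}\big]\le C\,\mathbb P'(G_R^c)^{1/4}\to0 .$$

Also $R^{-d}\,\mathbb E'[1_{G_R^c}\int_{Q_R}V^2]\to0$, since the $V(x)^2$ are identically distributed and integrable. Using (23) with $\psi=\chi/\int\chi$, we find that as $R\to\infty$,

$$\begin{aligned}R^{-d}\,\mathbb E'J(V^R)&\to X\int\chi_0-\frac\kappa2\int\chi_0^2,\\ R^{-d}\,\mathbb E'\int_{Q_R}(V-V^R)^2&\to\kappa\int_{Q_1}(1-\chi_0)^2 .\end{aligned}$$

Because $U_R$ maximizes the quadratic functional $J$ over a convex set,

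$$J(U_R)\ge J(V^R)+\tfrac12\int(U_R-V^R)^2 .$$

Take expectations, let $R\to\infty$, and then let $\chi_0\uparrow1$ on $(0,1)^d$. In view of (27),

$$m_R\to m:=X-\kappa/2>0,\qquad R^{-d}\,\mathbb E'\int_{Q_R}(V-U_R)^2\to0.\tag{28}$$

*Step 6: Identification of the limit.* Take $\xi_R$ independent of $(Y,V,W)$. By stationarity, $(Y,V(\xi_R+\cdot))$ has the law of $(Y,V)$. Any fixed ball translated by $\xi_R$ lies in $Q_R$ with probability tending to one. So (28) implies that, under $\mathbb P'$,

$$(Y,U_R(\xi_R+\cdot))\Rightarrow(Y,V)$$

in the local $L^2$ topology. On the functions $f$ with $q+f$ convex, this topology agrees with that of locally uniform convergence, by Lemma 1(a).

Now $U_R(\xi_R+\cdot)$ is independent of $Y$, and its law involves neither $F$ nor the subsequence. Hence the limit $U$ in (i) exists, and $V$ is a copy of it independent of $Y$. Since the reweighting involves only $Y$, the same holds under the original probability. Thus $\kappa=\kappa_d$, and all subsequential limits of $(Y,V_n)$ coincide. With (21), this proves (ii).

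*Step 7: The constants.* By (25), (26) and (28), $h^{-4}\mathbb E\Lambda_n\to\mathcal Im$. There is therefore no loss in either application of Fatou's lemma to (24), so those variables are uniformly integrable. By (12), so are $h^{-4}v(Y)^2$ and $h^{-4}(e^{u(Y)/2}-1)^2$. This gives the Hellinger limit in (9).

To compute $m$, fix $s>0$ and put $c=s^{-2/(d+4)}$. The map $f\mapsto c^{-d/2}f(\cdot/c)$ is an isometry of $L^2$ that takes $\mathcal U_{R/c}$ onto $s\,\mathcal U_R$. Hence

$$R^{-d}\,\mathbb EJ(sU_R)\le s^{2d/(d+4)}m_{R/c}.$$

By (28), $R^{-d}\mathbb E\int U_R^2\to\kappa$ and $R^{-d}\mathbb EW(U_R)\to X$. It follows that

$$sX-s^2\kappa/2\le s^{2d/(d+4)}m\quad\text{for all }s>0,$$

with equality at $s=1$. The derivatives must agree there, so $X-\kappa=2dm/(d+4)$. Combining this with $X=m+\kappa/2$ gives

$$\frac\kappa2=\frac{4-d}{4+d}\,m .$$

This completes (9) and shows that $\kappa_d>0$.

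If $\gamma_d$ were zero, $V$ would be constant in $x$. Then $X=\mathbb E'[V(0)W(\psi)]\le(\kappa\int\psi^2)^{1/2}$, which can be made arbitrarily small by spreading out $\psi$. This contradicts $X>0$. Finiteness of $\gamma_d$ follows from (ii), Theorem 2 and Fatou's lemma. This completes (i).

*Step 8: The regret.* We show that $h^{-2}|\nabla u(Y_1)|^2$ is uniformly integrable. Let $s(y)=s_B$ for $y\in B$, and $s(y)=0$ on $O$.

First, $h^{-4}s(Y)^2$ is uniformly integrable. Its first term is at most $p_D^{-\beta}$ on the block $D$, a fixed function that is $P$-integrable by (14). For its second term, write $h^{-4}v^2\le t+(h^{-4}v^2-t)_+$. By bounded overlap,

$$\mathbb E\sum_Bp_B\operatorname{av}_{3B}(h^{-4}v^2-t)_+\le C\,\mathbb EP(h^{-4}v^2-t)_+,$$

and by Step 7 the right side tends to zero as $t\to\infty$, uniformly in $n$. Consequently,

$$\epsilon(t)=\sup_n\,h^{-4}\,\mathbb E\sum_{B:\,s_B^2>th^4}p_Bs_B^2\to0\quad\text{as }t\to\infty .$$

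By (20), $h^{-2}|\nabla u|^2\le Ct$ on good boxes with $s_B^2\le th^4$. By (20), (17) and Cauchy-Schwarz, the other good boxes contribute at most $C(\epsilon(t)+\epsilon(t)^{1/2})$ to $h^{-2}\mathbb E\Delta_n$. By (19), the set $O'$ contributes $O(h)$. This proves uniform integrability, and (ii) gives the finite limit

$$h^{-2}\,\mathbb E\Delta_n\to\mathbb E\big[a(Y)\,\nabla U(0)^\top A(Y)\nabla U(0)\big].$$

Finally, apply (ii) with $F=\mathcal N(0,I_d)$. In that case $A=I_d/2$, $a$ is radial, and the estimator is equivariant under orthogonal maps. So $\nabla U(0)$ is spherically symmetric, with second moment matrix $\gamma_dI_d$. For general $F$ the limit above is therefore $\gamma_d\int ga\operatorname{tr}A\,dy$, which is (8). ∎
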